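\documentclass[lettersize,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithmic,algorithm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Zero-Order Federated Learning with a Sublinear Dependence on the Initial Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zero-order federated learning replaces the gradient sent by each device with one quantized difference of losses. For Lipschitz sample losses with a smooth nonconvex mean, Mhanna and Assaad proved the rate $O(K^{-1/2+\varepsilon})$ after $K$ rounds with packet drops. In this function class, the best known methods find a gradient of norm $\epsilon$ with $O(d\kappa^2T)$ evaluations. Here $d$ is the dimension, $\kappa=G/\epsilon$ is the normalized Lipschitz constant, and $T=L\Delta/\epsilon^2$ is the normalized initial gap. We show that the linear dependence on $T$ is not optimal in any dimension. With the same scalar exchange, a recursive extrapolation method saves a factor $\exp(c(\kappa^{-2}\ln T)^{1/3})$, at the price of replacing $d$ by $d+\ln T$. We also prove that in high dimension no algorithm saves more than a constant for $\kappa^2\le T\le\exp(c\kappa^2)$. The classical bound therefore stops being optimal at $\ln T\asymp\kappa^2$, which answers a question of Xia and Yuan. Without smoothness, the method finds Goldstein stationary points of radius $\delta$ in $o(1/\delta)$ rounds at fixed accuracy, with a linear dependence on $d$.
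\end{abstract}

\section{Introduction}

In federated learning (FL), edge devices train a common model and keep their data \cite{FL}. Over wireless links, much of the time and energy goes into sending vectors of the model dimension $d$. Zero-order (ZO) methods use loss values only \cite{GL,FedZO}. If the devices share their random directions, the exchanged vectors can be replaced by scalars \cite{MA,DeComFL}.

Mhanna and Assaad \cite{MA} studied such a method, DZOFL, under quantization and packet drops. They assume Lipschitz sample losses and smooth expected losses. They bound a weighted average of $\E\|\nabla F\|^2$ over $K$ rounds by $O(K^{-1/2+\varepsilon})$ for every small $\varepsilon>0$. Let $G$ be the Lipschitz constant, $L$ the smoothness constant, $\Delta$ the initial gap and $\epsilon$ the target gradient norm, and write
\begin{equation}\label{kT}
\kappa=G/\epsilon,\qquad T=L\Delta/\epsilon^2 .
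\end{equation}
With its step sizes tuned, their bound asks for at least order $d^2\kappa^2T$ rounds. The best known evaluation count in this class is $O(d\kappa^2T)$, by the techniques of \cite{GL,Shamir,KS}. Its two factors have a simple meaning: there are $T$ descent steps, and each direction costs $d\kappa^2$ evaluations. For nonsmooth losses and Goldstein stationarity of radius $\delta$ \cite{Zhang20,CMO}, the same count holds with $T=\Delta/(\delta\epsilon)$ \cite{KS}.

Without a Lipschitz bound, order $T$ steps are necessary \cite{Carmon,Arjevani}, already in dimension seven \cite{ZLS}. For Lipschitz losses, first-order lower bounds are given in \cite{CMO,Kornowski}, and ZO lower bounds for algorithms confined to a ball are given in \cite{Balls}. The closest work is that of Xia and Yuan \cite{XY}. They proved the lower bound $\Omega(d\kappa^2T)$ on $\R^d$ for $T\le\kappa^{2j}$, with constants depending on the fixed integer $j$. For unrestricted gaps, their bound grows only logarithmically in $\Delta$. Sublinear dependence on $\Delta$ is possible with exact values in dimensions one and two \cite{CBS,HZ}, and they ask whether linear dependence becomes optimal above some dimension.

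In this paper, we show that it does not, and we locate the gap at which it fails. The Lipschitz assumption of \cite{MA} does more than control the variance. A path along which a Lipschitz function descends steadily cannot bend at every scale. Where it is nearly straight, the devices can repeat their last displacement and check the result by a comparison of losses, which replaces many descent steps. The difficulty is that an extrapolated move descends a little more slowly than the steps it replaces, and nested extrapolations accumulate this loss. We control it with a slowly decreasing acceptance threshold.

We obtain three results. First, we give a method in the setting of \cite{MA} whose round count is sublinear in $L\Delta$ and linear in $d$. Second, we extend the range of the lower bound $\Omega(d\kappa^2T)$ from gaps polynomial in $\kappa$ to $T\le\exp(c\kappa^2)$. Up to the constant in the exponent, this is where our method starts to gain. Third, we improve the dependence on $\delta$ in the nonsmooth case. The gain is subpolynomial and concerns large $L\Delta$ or small $\delta$. It does not change the exponent $1/2$ obtained when $G,L,\Delta$ are fixed and $K$ grows.

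The extrapolated move is the pattern move of Hooke and Jeeves \cite{HJ}. Bounding the number of irregular scales by a sum of squares is an idea from geometric analysis \cite{Jones} and selective prediction \cite{Drucker,QV}. Our lower bound borrows chains and gates from \cite{Carmon,Arjevani}, a hidden cone from \cite{KS22}, and a separate workspace for the estimation cost from \cite{XY}. Nested scales also appear in \cite{XY,ZLS}. Its new ingredient is a soft maximum of dyadic deadlines, which needs a Lipschitz constant of order only $\sqrt{\ln T}$.

\section{System Model and proposed algorithm}

\subsection{System Model}

A server and $N$ devices seek a stationary point of
\[
F(\theta)=\frac1N\sum_{i=1}^N F_i(\theta),\qquad F_i(\theta)=\E_{\xi_i\sim D_i}f_i(\theta,\xi_i),\qquad \theta\in\R^d .
\]
This is the objective of \cite{MA} divided by $N$. The distributions $D_i$ may differ. We assume $F(\theta_0)-\inf F\le\Delta$ and $0<\epsilon\le G$.

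A round is as in \cite{MA}. All devices know two points $x,y$. Each draws a fresh sample, evaluates its loss at both points, and uploads the difference through a random quantizer $Q$. Each packet arrives with probability $p$. If $\mathcal S$ is the set of arrivals, the server broadcasts their quantized average, from which the devices form
\begin{equation}\label{Y}
Y(x,y)=\frac1q\,Q\Big(\frac1{|\mathcal S|}\sum_{i\in\mathcal S}Q\big(f_i(x,\xi_i)-f_i(y,\xi_i)\big)\Big),\qquad q=1-(1-p)^N .
\end{equation}
We set $Y=0$ if $\mathcal S$ is empty. Samples, drops and quantizer randomness are independent across devices and rounds. The devices share a random seed and know the problem constants.

For $\Phi$ uniform on the sphere of radius $\sqrt d$ and a radius parameter $\gamma>0$, one round provides
\[
Z(x,\Phi)=Y(x+\gamma\Phi,x-\gamma\Phi)/(2\gamma),
\]
and $Z\Phi$ is the usual gradient estimate. The letters $c,C$ denote positive universal constants that may change between occurrences.

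\subsection{Algorithm}

The method uses two subroutines, both built from rounds of the form \eqref{Y}. Put $\mu_*=\epsilon/1000$.

The comparison $\textsc{Test}(x,y;R,\mu,\mu')$ takes $\|x-y\|\le R$ and $0<\mu<\mu'\le\epsilon$. We call it \emph{correct} if it accepts when $F(x)-F(y)\ge\mu'R$ and rejects when $F(x)-F(y)<\mu R$. Between the thresholds, both answers are correct.

The descent step $\textsc{Step}(x)$ has a length parameter $\eta$. It either halts the training and outputs $x$, or returns $y$ with
\begin{equation}\label{step}
\|y-x\|\le\eta,\qquad F(x)-F(y)\ge2\mu_*\eta .
\end{equation}
The appendices implement both subroutines with a small error probability.

Let $h(a)=\lceil128(Ga/\mu_*)^2\rceil$, and let $a\ge0$ be the largest integer with $2^{ah(a)}\le\sqrt T$. Write $h=h(a)$. If $a\ge1$, put
\[
\tau=\mu_*/a,\qquad \mu_l=2\mu_*-l\tau\quad(0\le l\le a).
\]

\begin{algorithm}[h]
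\caption{DZOFL with recursive extrapolation}\label{alg}
{\bfseries Main loop:} starting from $\theta_0$, repeat $\theta\leftarrow\textsc{Walk}(ah,\theta)$ until \textsc{Step} halts.\\
{\bfseries Procedure} $\textsc{Walk}(j,x)$:
\begin{algorithmic}[1]
\STATE If $j=0$, return $\textsc{Step}(x)$.
\STATE Set $y=\textsc{Walk}(j-1,x)$ and $l=\lceil j/h\rceil$.
\STATE If $\textsc{Test}(y,\,2y-x;\,2^{j-1}\eta,\,\mu_l,\,\mu_l+\tau/4)$ accepts, return $2y-x$.
\STATE Otherwise return $\textsc{Walk}(j-1,y)$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
Every decision depends only on the broadcast scalars and the shared seed. All devices therefore follow the same recursion, and no model is ever transmitted. The recursion stores $O(1+\ln T)$ models per device.
\end{remark}

\section{Energy and communication overhead reduction}

\subsection{Communication overhead}
As in DZOFL, $K$ rounds use $K$ uploaded scalars per device and $K$ broadcast scalars. An accepted extrapolation at height $j$ replaces up to $2^{j-1}$ descent steps. The number of rounds needed to test it does not depend on $d$.

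\subsection{Convergence time}
The number of rounds is governed by the number of calls to \textsc{Step}. Plain descent makes order $T$ calls. In Algorithm \ref{alg}, each group of $h$ consecutive heights removes at least one eighth of them, which leaves $O(T(7/8)^a)$.

\subsection{Energy consumption}
A round costs each device two forward passes, one transmission and one reception. These costs shrink in proportion to $K$. The constants in $h$ are large, so the saving is an asymptotic statement. We report no experiments and claim no gain at practical problem sizes.

\section{Convergence analysis}

We use the following assumptions of \cite{MA}. Smoothness is needed only for the global objective.

\begin{assumption}\label{smooth}
$F$ is differentiable and $\nabla F$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{lip}
Each $f_i(\cdot,\xi_i)$ is $L_{\xi_i}$-Lipschitz, with $\E L_{\xi_i}^2\le G^2$. In particular, $F$ is $G$-Lipschitz.
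\end{assumption}
\begin{assumption}\label{quant}
$\E[Q(x)\mid x]=x$ and $\E[(Q(x)-x)^2\mid x]\le\sigma x^2$.
\end{assumption}

Sampling, quantization and packet drops enter through
\[
\Lambda=\frac{1+\sigma}{q}+\frac{4(1+\sigma)^2\kappa^2}{pN}.
\]

\begin{theorem}\label{main}
Let Assumptions \ref{smooth}--\ref{quant} hold, with $\kappa$ and $T\ge1$ as in \eqref{kT}. A point $\hat\theta$ with $\E\|\nabla F(\hat\theta)\|^2\le\epsilon^2$ can be found in
\begin{equation}\label{mainbound}
K\le C\Lambda T\,\min\Big\{d,\ (d+\ln T)\exp\Big(-c\Big(\frac{\ln T}{\kappa^2}\Big)^{1/3}\Big)\Big\}
\end{equation}
rounds of the form \eqref{Y}.

Proof: See Appendices \ref{appA} and \ref{appB}.
\end{theorem}

Proof sketch: When an extrapolation is rejected, the walk that replaces it either skips many steps itself or ends at a clearly lower value. In the second case, the Lipschitz property forces its displacement to differ from the previous one. Along a random branch of the recursion tree, the normalized displacements form a bounded martingale. Such differences can thus occur at only $O(G^2/\tau^2)$ heights on average.

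The first entry of the minimum is attained by DZOFL with spherical directions and a constant step. Its proof is standard, and it gives
\[
\E\|\nabla F(\hat\theta)\|^2\le C(1+\sigma)\Big(G\sqrt{\frac{dL\Delta}{pNK}}+\frac{dL\Delta}{qK}\Big).
\]
The second entry is the new one. For fixed $\kappa$, it is eventually smaller than the first by more than any power of $\ln T$, uniformly in $d$. The next theorem shows that a saving cannot start earlier.

\begin{theorem}\label{lower}
Let $\kappa\ge C$, $\kappa^2\le T\le\exp(c\kappa^2)$ and $d\ge CT\ln T$. Consider any randomized algorithm making at most $c\,d\kappa^2T$ evaluations of sample losses, at arbitrary points and with arbitrary reuse of samples. There is an instance with identical devices and gap at most $\Delta$, satisfying Assumptions \ref{smooth} and \ref{lip}, on which $\|\nabla F(\hat\theta)\|\ge2\epsilon$ with probability at least $1/2$.

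Proof: See Appendix \ref{appC}.
\end{theorem}

A round makes $2N$ evaluations. For fixed $p,\sigma$ and $N\le\kappa^2$, we have $\Lambda\asymp\kappa^2/N$. The optimal number of rounds is then $\Theta(d\Lambda T)$ in the range of Theorem \ref{lower}, and it is $o(d\Lambda T)$ when $\kappa^{-2}\ln T\to\infty$ and $d\ge\ln T$. For polynomial gaps, the lower bound of \cite{XY} needs a smaller dimension than ours.

Finally, we drop smoothness. Let $\partial_\delta F(x)$ be the convex hull of the Clarke subgradients of $F$ within distance $\delta$ of $x$. The point $x$ is $(\delta,\epsilon)$-stationary if this set contains a vector of norm at most $\epsilon$.

\begin{theorem}\label{nonsmooth}
Let Assumptions \ref{lip} and \ref{quant} hold, and set $T=\Delta/(\delta\epsilon)\ge2$. With probability at least $1-1/T$, Algorithm \ref{alg} finds a $(\delta,\epsilon)$-stationary point in
\[
K\le C\,\frac{(1+\sigma)^2}{q}\,d\kappa^2\,T\ln T\,\exp\Big(-c\Big(\frac{\ln T}{\kappa^2}\Big)^{1/3}\Big)
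\]
rounds.

Proof: See Appendix \ref{appB}.
\end{theorem}

With $N=p=1$ and $\sigma=0$, this improves the bound $O(d\kappa^2T)$ of \cite{KS} as $\delta\to0$ with $\epsilon$ fixed.

\section{Conclusion}

Under the assumptions of DZOFL, the number of rounds need not grow linearly with the initial gap or the smoothness constant. In high dimension, the classical bound is optimal up to gaps exponential in $G^2/\epsilon^2$, and extrapolation improves on it beyond that scale. We have not determined the exact complexity past this threshold. In particular, we do not know whether the exponent $1/3$ in \eqref{mainbound} can be increased.

\appendices

\section{Analysis of the scalar exchange}\label{appA}

\begin{lemma}\label{moments}
Let $D=F(x)-F(y)$ and $v=\frac1N\sum_i\E(f_i(x,\xi_i)-f_i(y,\xi_i))^2$. Then $\E Y(x,y)=D$ and
\begin{equation}\label{second}
\E Y^2\le\min\Big\{\frac{1+\sigma}qD^2+\frac{2(1+\sigma)^2}{pN}v,\ \frac{(1+\sigma)^2}qv\Big\}.
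\end{equation}
Moreover, $\E Z^2\le2(1+\sigma)^2G^2/q$. Under Assumption \ref{smooth}, with $\gamma=10^{-4}\epsilon/(Ld)$ and $g=\|\nabla F(x)\|$,
\begin{equation}\label{Zb}
\big|\E[Z\mid\Phi]-\ip{\nabla F(x)}\Phi\big|\le10^{-4}\epsilon,\qquad
\|\E[Z\Phi]-\nabla F(x)\|\le10^{-4}\epsilon,\qquad
\E Z^2\le\Lambda(2g^2+\epsilon^2).
\end{equation}
\end{lemma}

\begin{lemma}\label{tests}
Let $n\ge1$.

(i) $\textsc{Test}(x,y;R,\mu,\mu')$ can be made correct with probability at least $1-e^{-n}$ in $C\Lambda n\epsilon^2/(\mu'-\mu)^2$ rounds.

(ii) Under Assumption \ref{smooth}, there is a norm test with $C\Lambda n$ rounds and error probability at most $e^{-n}$ that answers ``large'' if $\|\nabla F(x)\|\ge\epsilon/2$ and ``small'' if $\|\nabla F(x)\|\le\epsilon/100$.
\end{lemma}

\subsection{Proof of Lemma \ref{moments}: Moments of one round}

Given $|\mathcal S|=j\ge1$, the set $\mathcal S$ is a uniform sample without replacement. The inner average in \eqref{Y} then has mean $D$ and variance at most $(1+\sigma)v/j$. By Jensen's inequality, its second moment is also at most $(1+\sigma)v$. Furthermore,
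\[
\sum_{j\ge1}\frac{\mathbb P(|\mathcal S|=j)}{j}\le2\sum_{j\ge1}\frac{\mathbb P(|\mathcal S|=j)}{j+1}
=\frac{2\,\mathbb P(\mathrm{Bin}(N+1,p)\ge2)}{(N+1)p}\le\frac{2q^2}{pN}.
\]
The last step holds because two successes require a first one among $N$ trials and another among at most $N$ later trials. The outer quantizer preserves the mean and multiplies the second moment by at most $1+\sigma$. This proves $\E Y=D$ and \eqref{second}.

As in \cite{Shamir}, we now use concentration on the sphere. The map $\Phi\mapsto(f_i(x+\gamma\Phi,\xi_i)-f_i(x-\gamma\Phi,\xi_i))/(2\gamma)$ is odd and $L_{\xi_i}$-Lipschitz. The sphere of radius $\sqrt d$ has Poincar\'e constant $d/(d-1)\le2$, so the mean square of this map is at most $2L_{\xi_i}^2$. For $d=1$ this is immediate. Averaging \eqref{second} over $\Phi$ gives the first bound on $\E Z^2$.

Under Assumption \ref{smooth}, Taylor's inequality bounds the first quantity in \eqref{Zb} by $L\gamma d/2$. The other two bounds follow from $\E\Phi\Phi^\top=I$, the Cauchy--Schwarz inequality and \eqref{second}.\hfill$\square$

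\subsection{Proof of Lemma \ref{tests}: The two tests}

(i) Put $\rho=\mu'-\mu$. By \eqref{second}, $\E Y^2\le\Lambda(D^2+\epsilon^2R^2)$. An average of $C\Lambda\epsilon^2/\rho^2$ copies is thus within $\frac{\rho}{8\epsilon}(|D|+\epsilon R)$ of $D$ with probability at least $3/4$. Both ends of this interval increase with $D$. On this event, the average is at least $(\mu'-\rho/4)R$ if $D\ge\mu'R$, and at most $(\mu+\rho/4)R$ if $D<\mu R$. Compare it with $(\mu+\mu')R/2$, and take the majority of $Cn$ repetitions.

(ii) In one trial, draw $\Phi$ and average $C\Lambda$ copies of $Z(x,\Phi)$. By \eqref{Zb}, the average is within $(g+\epsilon)/100$ of $\ip{\nabla F(x)}\Phi$ with probability at least $0.99$. Call the trial positive if the average has absolute value at least $\epsilon/8$.

For a unit vector $e$, we have $\E\ip e\Phi^2=1$ and $\E\ip e\Phi^4\le3$. The Paley--Zygmund inequality gives $\mathbb P(|\ip e\Phi|\ge1/2)\ge3/16$, and Chebyshev's inequality gives $\mathbb P(|\ip e\Phi|>10)\le0.01$. A trial is therefore positive with probability at least $0.17$ if $g\ge\epsilon/2$, and at most $0.02$ if $g\le\epsilon/100$. Answer ``small'' if fewer than one tenth of $Cn$ trials are positive, and apply Hoeffding's inequality.\hfill$\square$

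\section{Convergence of the algorithm}\label{appB}

\subsection{The saving from extrapolation}

The following lemma is deterministic. It uses no property of $F$ other than its Lipschitz constant.

\begin{lemma}\label{saving}
Suppose that all comparisons are correct and that every return of \textsc{Step} satisfies \eqref{step}. For $1\le l\le a$, a completed call to $\textsc{Walk}(lh,\cdot)$ decreases $F$ by at least $\mu_l2^{lh}\eta$ and contains at most $\frac78\,2^h$ calls to $\textsc{Walk}((l-1)h,\cdot)$.
\end{lemma}

\begin{IEEEproof}
By induction on $j$, $\textsc{Walk}(j,\cdot)$ moves by at most $2^j\eta$. We prove the lemma by induction on $l$. Put $R=2^{(l-1)h}\eta$ and $\mu=\mu_{l-1}$. View the calls as a tree whose leaves are the calls of height $(l-1)h$. Each leaf decreases $F$ by at least $\mu R$.

Consider a node $j$ levels above the leaves, with $0\le j\le h$. Let $\varrho$ be its number of leaves divided by $2^j$, and let $V$ be its displacement divided by $2^jR$. Then $\varrho\le1$ and $\|V\|\le1$. An accepted extrapolation at this node decreases $F$ by at least $(\mu-\tau)2^{j-1}R$ and has no leaves. By induction on $j$, the node decreases $F$ by at least
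\begin{equation}\label{drop}
\big(\mu-(1-\varrho)\tau\big)2^jR .
\end{equation}
At the root, this is the first claim.

Call a node \emph{cheap} if $\varrho\le3/4$. Take an internal node that is not cheap. Its extrapolation was rejected, since otherwise $\varrho\le1/2$. It therefore has two children, going from $x$ to $y$ and from $y$ to $z$, and each has $\varrho>1/2$. By \eqref{drop} and the rejection,
\[
F(y)-F(z)\ge(\mu-\tau/2)2^{j-1}R,\qquad F(y)-F(2y-x)<(\mu-3\tau/4)2^{j-1}R .
\]
Since $F$ is $G$-Lipschitz, $\|(y-x)-(z-y)\|\ge\tau2^{j-1}R/(4G)$. The vectors $V_1,V_2$ of the children thus satisfy $V=(V_1+V_2)/2$ and
\begin{equation}\label{energy}
\frac{\|V_1\|^2+\|V_2\|^2}2=\|V\|^2+\frac{\|V_1-V_2\|^2}4\ge\|V\|^2+\frac{\tau^2}{64G^2}.
\end{equation}

Start at the root and move to a uniformly random child until a cheap node or a leaf is reached. By \eqref{energy} and $\|V\|\le1$, the expected number of moves is at most $64G^2/\tau^2\le h/2$. Reaching a leaf takes $h$ moves, so it has probability at most $1/2$. At each node that is passed, $\varrho$ is the average of the values at its children. Hence the root has $\varrho\le\frac12+\frac12\cdot\frac34=\frac78$.
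\end{IEEEproof}

We now count the calls under the hypotheses of the lemma. In both theorems, $\eta$ will satisfy $\Delta/(\mu_*\eta)\le10^5T$. The main loop then completes at most $10^5T2^{-ah}$ iterations.

Put $b=\frac782^h$. A completed iteration has at most $b^a$ calls to \textsc{Step} and at most $\sum_{l=1}^a2^hb^{a-l}\le3b^a$ extrapolation tests. The last, unfinished iteration has at most $2^{ah}\le\sqrt T$ of each. So there are at most $\bar B$ calls to \textsc{Step} and $3\bar B$ extrapolation tests, where
\begin{equation}\label{count}
\bar B=\big\lceil10^5T(7/8)^a+\sqrt T\,\big\rceil\le CT(7/8)^a,\qquad a+1\ge c(\kappa^{-2}\ln T)^{1/3}.
\end{equation}
The first inequality uses $(8/7)^a\le\sqrt T$, which also gives $\bar B\ge10^5\sqrt T$. The second follows from the maximality of $a$. These counts also hold for $a=0$.

\subsection{Proof of Theorem \ref{main}: Smooth objective}

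Take $\gamma$ as in Lemma \ref{moments}. For the first entry of \eqref{mainbound}, run $\theta_{k+1}=\theta_k-\alpha Z(\theta_k,\Phi_k)\Phi_k$ with $\alpha=1/(4Ld\Lambda)$. With $g=\|\nabla F(\theta_k)\|$, smoothness and \eqref{Zb} give
\[
\E[F(\theta_{k+1})\mid\theta_k]-F(\theta_k)\le-\alpha g^2+10^{-4}\alpha g\epsilon+\frac\alpha8(2g^2+\epsilon^2)\le-\frac\alpha2g^2+\frac\alpha4\epsilon^2 .
\]
Summing shows that a uniformly chosen iterate among the first $\lceil16d\Lambda T\rceil$ has $\E\|\nabla F\|^2\le\epsilon^2$. If $a=0$, the exponential in \eqref{mainbound} is bounded below by \eqref{count}, and we are done.

Let $a\ge1$, so that $T\ge4^h\ge2\kappa^2$. Set $\eta=\epsilon/(100L)$, and run all tests with $n=\lceil C\ln T\rceil$. The routine $\textsc{Step}(x)$ first runs the norm test and halts if the answer is ``small''. Otherwise it repeats the following attempt until one is accepted. It averages $Cd\Lambda$ independent copies of $Z\Phi$ into $\hat g$, proposes $y=x-\eta\hat g/\|\hat g\|$ (or $y=x$ if $\hat g=0$), and runs $\textsc{Test}(x,y;\eta,2\mu_*,3\mu_*)$.

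Consider the ideal run in which each incorrect test answer is replaced by the correct one. It agrees with the actual run until the first error. In the ideal run, \eqref{step} holds, and the output has gradient norm below $\epsilon/2$.

Attempts are made only where $g=\|\nabla F(x)\|>\epsilon/100$. By \eqref{Zb}, $\|\hat g-\nabla F(x)\|\le g/10$ then holds with conditional probability at least $1/2$. On this event,
\[
F(x)-F(y)\ge0.8g\eta-L\eta^2/2\ge3\mu_*\eta,
\]
and the attempt is accepted. At most $\bar B$ attempts are accepted in total. By Hoeffding's inequality, more than $8\bar B$ attempts are made with probability at most $e^{-\bar B}$.

Outside this event there are at most $12\bar B$ tests, each erring with conditional probability at most $e^{-n}$. With probability at least $1-1/T$, the actual run therefore equals the ideal run and ends within
\[
C\bar B\Lambda(d+a^2\ln T)\le C\Lambda T(d+\ln T)e^{-ca}
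\]
rounds. We stop the algorithm and output $\theta_0$ if it exceeds this number. Since $\|\nabla F\|\le G$ everywhere, $\E\|\nabla F(\hat\theta)\|^2\le\epsilon^2/4+G^2/T\le\epsilon^2$. Now \eqref{count} gives \eqref{mainbound}.\hfill$\square$

\subsection{Proof of Theorem \ref{nonsmooth}: Nonsmooth objective}

Only \textsc{Step} changes. An attempt is now one block of the online-to-nonconvex method \cite{CMO,KS}. Set $\eta=\delta/2$ and $\gamma\sqrt d=\eta/(8\kappa)$. Let $\tilde F$ be the average of $F$ over balls of radius $\gamma\sqrt d$. Then $|\tilde F-F|\le\epsilon\eta/8$, and the divergence theorem gives $\E[Z\Phi]=\nabla\tilde F$. By Lemma \ref{moments}, $\E\|Z\Phi\|^2\le W^2:=2d(1+\sigma)^2G^2/q$.

Let $m=\lceil(24W/\epsilon)^2\rceil$, $x_0=x$ and $w_1=0$. For $k=1,\dots,m$, set $x_k=x_{k-1}-\eta w_k/m$, and let $g_k$ be a copy of $Z\Phi$ at a uniform point of $[x_{k-1},x_k]$. Let $w_{k+1}$ be the projection of $w_k+g_k/(W\sqrt m)$ onto the unit ball. The attempt proposes $y=x_m$ and tests it as before.

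Let $\bar g_k$ be the conditional mean of $g_k$ given the earlier rounds. Then $\tilde F(x)-\tilde F(y)=\frac\eta m\sum_k\ip{\bar g_k}{w_k}$. Telescoping $\|w_k-w\|^2$ for $\|w\|\le1$ gives
\[
\sum_k\ip{g_k}{w_k}\ge\Big\|\sum_kg_k\Big\|-\frac{W\sqrt m}2-\frac{\sum_k\|g_k\|^2}{2W\sqrt m}.
\]
The martingale sums $\sum_k(g_k-\bar g_k)$ and $\sum_k\ip{g_k-\bar g_k}{w_k}$ have expected norm at most $W\sqrt m$. Consequently,
\[
\tilde F(x)-\tilde F(y)\ge\eta\Big(\Big\|\frac1m\sum_k\bar g_k\Big\|-X\Big),\qquad X\ge0,\quad\E X\le\frac{3W}{\sqrt m}\le\frac\epsilon8 .
\]
The average of the $\bar g_k$ lies in $\partial_\delta F(x)$. If $x$ is not $(\delta,\epsilon)$-stationary, it follows that $F(x)-F(y)\ge\epsilon\eta/2\ge3\mu_*\eta$ with probability at least $1/2$.

Let \textsc{Step} halt after $n=\lceil C\ln T\rceil$ rejected attempts. The ideal run halts at a nonstationary point with probability at most $\bar B2^{-n}$, and it makes at most $(n+3)\bar B$ tests. The total failure probability is thus at most $1/T$. Since $q\le pN$, we have $\Lambda\le5(1+\sigma)^2\kappa^2/q$. The number of rounds is at most
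\[
C\bar B(nm+n^2\Lambda+a^2n\Lambda).
\]

To remove the term $n^2\Lambda$, \textsc{Step} first screens each proposal by $\textsc{Test}(x,y;\eta,3\mu_*,4\mu_*)$ with error probability $1/(4n)$. A proposal that fails the screening is rejected, and the others go to the full test. At a nonstationary point, an attempt is still accepted with probability at least $3/8$, so the failure bound is unchanged after enlarging $C$. A proposal reaches the full test and is then rejected with conditional probability at most $1/(4n)$. Among at most $n\bar B$ attempts, this happens more than $2\bar B$ times with probability at most $e^{-\bar B}$. The full tests therefore cost $O(\bar Bn\Lambda)$.

The screening itself can be done in $O(\Lambda)$ rounds, as follows. Use error probability $1/8$ in a first comparison. Repeat the comparison with error probability $8^{-j}$ at stage $j$, reject at the first negative answer, and pass once $8^{-j}\le1/(4n)$. A proposal with decrease at least $4\mu_*\eta$ passes with probability at least $6/7$, which again gives acceptance probability at least $3/8$. A proposal with decrease below $3\mu_*\eta$ passes with probability at most $1/(4n)$. To bound the cost for every proposal, give stage $j$ the thresholds $(4-2^{1-j})\mu_*$ and $(4-2^{-j})\mu_*$ only if this fits in the remaining budget of $Cn\Lambda$ rounds of the current call; otherwise use the unscreened rule. In all cases the round count is at most the displayed one, up to a constant.

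For the stated bound it is enough to use the displayed count when $d\ge n$, since then $n^2\Lambda\le Cnm$. When $d<n$ we use the following simpler rule instead of any screening. Generate $n$ proposals $y_1,\dots,y_n$ and record for each the number $\hat s=\|\frac1m\sum_kg_k\|$, taking $m$ larger by a constant factor so that $\E X\le\epsilon/1600$. With probability at least $0.99$, an attempt has $X\le\epsilon/16$. In that case, since $X$ includes both martingale terms and the regret term,
\[
\hat s\ge\mathrm{dist}(0,\partial_\delta F(x))-\epsilon/16,\qquad F(x)-F(y)\ge\eta(\hat s-\epsilon/16-\epsilon/4).
\]
Except with probability $e^{-cn}$, these inequalities hold for at least $0.9n$ proposals. Halt if fewer than $n/2$ proposals have $\hat s\ge\epsilon/2$; then $x$ is $(\delta,\epsilon)$-stationary. Otherwise at least $0.4n$ proposals decrease $F$ by $3\mu_*\eta$, and \textsc{Step} tests uniformly chosen proposals until one is accepted. As in the smooth case, this takes at most $C\bar B$ tests in total, except with probability $e^{-\bar B}$. The failure probability is again at most $1/T$, and the number of rounds is at most $C\bar B(nm+(1+a^2)n\Lambda)$. This last rule is valid for every $d$, and together with \eqref{count} it proves the theorem on its own.\hfill$\square$

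\section{The lower bound}\label{appC}

Notation in this appendix is local. Let $M=2^J$, and let $m\ge J+1$ be a multiple of $4$ larger than a universal constant. We build a function with smoothness $O(1)$, Lipschitz constant $O(\sqrt m)$ and gap $O(mM)$.

\subsection{Construction}

Fix a smooth $\Gamma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\Gamma'>0$ on $(0,1)$ and $\Gamma(1/2)=1/2$. Put
\[
\chi(x)=\int_{-\infty}^x\Gamma,\qquad\psi(x)=\Gamma\Big(\frac{x+5}{10}\Big),\qquad\nu(x)=\sqrt{1+\|x\|^2},\qquad\pi(x)=\frac x{\nu(x)}.
\]
For a unit vector $v\in\R^k$, define $z_v(x)=-\nu(x)+\chi(10\ip vx-5\nu(x)+7)$.

\begin{lemma}\label{feature}
The gradient and Hessian of $z_v$ are bounded by $C$, and $\|\nabla z_v\|\ge1/16$. If $\ip vx\le\|x\|/10$, then $z_v(x)\le2$ and $(-2-z_v(x))_+=(\nu(x)-2)_+$.
\end{lemma}
\begin{IEEEproof}
The upper bounds follow from the chain rule. If the argument of $\chi$ is at least $1$, then $\nabla z_v=10v-6\pi$ has norm at least $4$. Otherwise $10\ip vx<5\nu-6$. This forces $\|x\|>1/15$ and $10\ip vx<5\|x\|^2/\nu$. Hence $\ip{\nabla z_v}x\le-\|x\|^2/\nu$ and $\|\nabla z_v\|\ge\|x\|/\nu\ge1/16$.

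If $\ip vx\le\|x\|/10$, the argument of $\chi$ is at most $7-4\nu$. So $z_v=-\nu$ when $\nu\ge7/4$, and $z_v\in[-7/4,2]$ otherwise.
\end{IEEEproof}

\emph{Variables.} For $1\le t\le M$ and $1\le i\le m$, write
\[
\theta=\big(ms,\ (\sqrt m\,x_t)_t,\ (x_{t,i})_{t,i},\ y\big),\qquad s\in\R,\quad x_t,x_{t,i}\in\R^k,\quad y\in\R^n .
\]
The hidden parameters are unit vectors $v_t,v_{t,i}\in\R^k$ and vectors $u_{t,i}\in\R^n$ with $1\le\|u_{t,i}\|\le2$. Put $\zeta_t=z_{v_t}(x_t)$ and $z_{t,i}=z_{v_{t,i}}(x_{t,i})$.

The variable $s$ is a clock. Advancing it past time $t$ requires raising $\zeta_t$. The direction $v_t$ becomes visible only after a constant fraction of the $z_{t,i}$ have been raised, and raising $z_{t,i}$ requires estimating $u_{t,i}$.

\emph{Deadlines.} Fix a smooth $\omega$ with $\omega'\le3$ everywhere and
\[
\omega(x)=3x\ \ (x\le8),\qquad\omega'(x)\ge2\ \ (x\le14),\qquad\omega(14)=37,\qquad\omega(x)=16-x\ \ (x\ge17).
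\]
Let $\ell_t$ be the largest power of two dividing $t$. Set $w_t(s)=\ell_t\,\omega((s-t)/\ell_t)$ for $t<M$, and $w_M(s)=3(s-M)$.

\emph{Gates.} With $r_0=4$, define
\begin{align*}
r_t&=\chi(\zeta_t-2),& R_t&=\Big(\sum_{t'\ge t}r_{t'}^2\Big)^{1/2},\\
D_t&=\frac1m\sum_i\Gamma\Big(\frac{z_{t,i}-2}4\Big),& h_t&=\Gamma(R_t-1)+\Gamma(4D_t-1),\\
\phi_t&=r_t+h_t\psi(\zeta_t)+AD_t,& \beta_t&=Bw_t(s)-\phi_t,\\
S_t&=\Gamma(r_{t-1}-3)\big(1-\Gamma(R_t-2)\big),& E_{t,i}&=1-\Gamma\Big(\sum_{j<i}\big(1-\Gamma(z_{t,j}-4)\big)^2\Big),\\
\Theta_{t,i}&=S_tE_{t,i}\big(1-\Gamma(z_{t,i}-3)\big),& P_{t,i}&=2+b_{t,i}+\Gamma(4b_{t,i}-1)\psi(z_{t,i}),
\end{align*}
where $b_{t,i}=\ip{u_{t,i}}{\pi(y)}$. The constant $A$ satisfies $\frac A{24}\min_{[1/4,3/4]}\Gamma'\ge1+5\max\Gamma'$, and $B$ is a large constant fixed below. Note that $\phi_t\ge0$ and $0\le P_{t,i}\le5$.

At most one $\Theta_{t,i}$ is nonzero at any point. Indeed, $S_t>0$ gives $R_t<3$, so $S_{t'}=0$ for $t'>t$. Also, $z_{t,i}<4$ gives $E_{t,j}=0$ for $j>i$. Where $\Theta_{t,i}$ vanishes, so do all its derivatives.

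The objective and its samples are
\begin{align*}
H&=mB\chi(M+2-s)+m\ln\Big(1+\sum_te^{\beta_t}\Big)-\sum_{t,i}\Theta_{t,i}P_{t,i}
+m\,\nu\big((-2-\zeta)_+\big)+\nu\big((-2-z)_+\big)+\frac{\nu(y)}{40},\\
f(\theta,\xi)&=H(\theta)-\sum_{t,i}\Theta_{t,i}\ip{\xi_{t,i}}{\pi(y)} .
\end{align*}
Positive parts are taken coordinatewise, and the $\xi_{t,i}\sim\mathcal N(0,\frac mnI_n)$ are independent.

\subsection{Regularity and absence of stationary points}

\begin{lemma}\label{regular}
We have $H(0)-\inf H\le CmM$, and $\nabla H$ is $C$-Lipschitz. If $n\ge\ln(mM)$, the Lipschitz constant of $f(\cdot,\xi)$ has second moment at most $Cm$.
\end{lemma}
\begin{IEEEproof}
At $\theta=0$, the last three terms of $H$ are minimal and $\beta_t\le-3Bt$. This gives the gap.

Use first the variables $(ms,\sqrt m\,\zeta,z,y)$. The gates in $R_t$ vary only where $R_t\ge1$, and $E_{t,i}$ varies only where its sum of squares is at most $1$. Their first two derivatives in $\zeta$ and $z$ are therefore bounded by $C$. It follows that $\sum\Theta_{t,i}P_{t,i}$ has bounded gradient and Hessian, and that $\|\nabla\beta_t\|\le C/\sqrt m$ and $\|\nabla^2\beta_t\|\le C/m$.

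The logarithm has gradient norm at most $\max_t\|\nabla\beta_t\|$ and Hessian norm at most $\max_t\|\nabla\beta_t\|^2+\max_t\|\nabla^2\beta_t\|$. The gradient of $x\mapsto\nu(x_+)$ is the $1$-Lipschitz map $\pi(x_+)$. In these variables, $H$ thus has a $C$-Lipschitz gradient of norm at most $C\sqrt m$.

Composing with the maps $z_v$ preserves these bounds. The additional Hessian term is block diagonal, and its blocks are bounded because $|\partial H/\partial z_{t,i}|\le C$ and $|\partial H/\partial\zeta_t|\le Cm$. Finally, the noise term is $C\max\|\xi_{t,i}\|$-Lipschitz, and Gaussian concentration gives $\E\max\|\xi_{t,i}\|^2\le Cm$.
\end{IEEEproof}

\begin{lemma}\label{gradient}
There is a universal $c_1>0$ such that $\zeta_M\le2$ implies $\|\nabla H(\theta)\|\ge c_1$.
\end{lemma}
\begin{IEEEproof}
By Lemma \ref{feature}, it suffices to bound one of $|\partial_sH|/m$, $\|\nabla_\zeta H\|/\sqrt m$, $\|\nabla_zH\|$ and $\|\nabla_yH\|$ from below.

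Apart from the term $\sum\Theta P$, whose $\zeta$-gradient is $O(1)$, every term of $H$ is nonincreasing in each $\zeta_t$. Every term is nonincreasing in $z_{t,i}$, except through the factor $1-\Gamma(z_{t,i}-3)$. If some $\zeta_t$ or $z_{t,i}$ is below $-4$, the corresponding term $\nu((\cdot)_+)$ therefore gives the claim. Assume that all are at least $-4$.

Put $\beta_0=0$ and $\lambda_t=e^{\beta_t}/\sum_{t'=0}^Me^{\beta_{t'}}$. Let $\lambda_*=1/(10\max|\omega'|)\le1/30$. Since $R_M=0$, there is a least $t_0\ge1$ with $R_{t_0}<2$. For $t\ge t_0$ we have $\phi_t\le A+4$, and for $1\le t<t_0$ we have $h_t\ge1$.

\emph{Step 1: negligible indices.} Write $\varsigma_t=(s-t)/\ell_t$. Call $t\ge1$ negligible in each of the following cases.
\begin{itemize}
\item $t\ge s+1/3$. Then $\lambda_t\le e^{-3B(t-s)}$.
\item $t<M$ and $\varsigma_t\ge17$. Then $\lambda_t\le e^{-B\ell_t(\varsigma_t-16)}$.
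\item $t_0\le t<M$ and $14\le\varsigma_t<17$. The index $t'=t+\ell_t\le M$ has $\ell_{t'}\ge2\ell_t$, so $w_{t'}(s)=3\ell_t(\varsigma_t-1)\ge w_t(s)+2\ell_t$. Then $\lambda_t\le e^{\beta_t-\beta_{t'}}\le e^{A+4-2B\ell_t}$.
\end{itemize}
Among indices with the same $\ell_t$, the values $\varsigma_t$ are spaced by $2$. Summing geometric series bounds the total negligible weight by $Ce^{A-B}$. Choose $B\ge A+8+\ln(1/\lambda_*)$ so large that this is at most $\lambda_*$. There are at most $9(J+1)\le9m$ other indices.

\emph{Step 2: indices with $h_t\ge1$.} For these, $\partial\phi_t/\partial\zeta_t\ge\Gamma(\zeta_t-2)+\psi'(\zeta_t)\ge c$. If the non-negligible ones have total weight at least $\lambda_*$, the Cauchy--Schwarz inequality gives
\[
\|\nabla_\zeta H\|\ge cm\lambda_*/\sqrt{9m}-C,
\]
which suffices for large $m$. This is the only use of $m\ge J+1$. Assume from now on that their weight is below $\lambda_*$.

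\emph{Step 3: the clock.} Let $\mathcal U$ be the set of non-negligible $t\ge1$ with $h_t<1$. Its members have $t\ge t_0$ and $w_t'(s)\in[2,3]$. Moreover,
\begin{equation}\label{clock}
\Big|\frac{\partial_sH}{mB}+\Gamma(M+2-s)-\sum_{t\in\mathcal U}\lambda_tw_t'(s)\Big|\le0.2 .
\end{equation}
If $\lambda_0\le\lambda_*$, then $\mathcal U$ has weight at least $0.9$, and $\partial_sH\ge0.6mB$.

Otherwise $\beta_t\le\ln(1/\lambda_*)$ for all $t$, so $w_t(s)<1$ for $t\ge t_0$. This forces $s<t_0+1/3$, since otherwise $t=\min\{M,\lfloor s-1/3\rfloor\}\ge t_0$ would have $w_t(s)\ge1$. Hence $\mathcal U\subseteq\{t_0\}$ and $\Gamma(M+2-s)=1$. If $\mathcal U$ has weight at most $1/6$, then \eqref{clock} gives $\partial_sH\le-0.3mB$.

There remains the case $t_0\in\mathcal U$ and $\lambda_{t_0}>1/6$. Then $s>t_0-1/3$. If $t_0>1$, we get $w_{t_0-1}(s)>2$, so $\phi_{t_0-1}\ge2B-\ln(1/\lambda_*)$ and $r_{t_0-1}\ge4$. Thus $S_{t_0}=1$, which also holds if $t_0=1$.

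\emph{Step 4: the inner chain.} Since $h_{t_0}<1$, we have $D_{t_0}<1/2$. So there is a least $i$ with $z_{t_0,i}<5$, and $E_{t_0,i}=1$. We drop the subscript $(t_0,i)$. If $z\ge3$, the choice of $A$ gives $\partial H/\partial z\le-1$. If $z<3$, then $\Theta=1$. If in addition $b\ge1/2$, then $\partial H/\partial z\le-\psi'(z)\le-c$.

Suppose finally that $z<3$ and $b<1/2$. With $\pi=\pi(y)$,
\[
\nabla_yH=\frac\pi{40}-\frac{\vartheta}{\nu(y)}(u-b\pi)\quad\text{for some }\vartheta\ge1 .
\]
If $\|\pi\|^2<0.9$, then $\nu(y)<\sqrt{10}$ and $\|u\|^2-b^2\ge0.1$. Hence $\ip{\nabla_yH}u\le\frac1{80}-\frac1{32}$. If $\|\pi\|^2\ge0.9$, take $e=u-\frac34\pi$, of norm at most $3$. Then $\ip\pi e\le-1/6$ and
\[
\ip{u-b\pi}e=\|u\|^2-b^2-\tfrac34b(1-\|\pi\|^2)\ge0 .
\]
Hence $\ip{\nabla_yH}e\le-1/240$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{lower}: Information and scaling}

Assume $mM\le T$. Take $k=\lceil1000\ln d\rceil$ and $n=d-1-kM(m+1)$. The condition on $d$ gives $n\ge d/2$. Draw all $v$'s uniformly from $\{\pm k^{-1/2}\}^k$ and all $u$'s from $\mathcal N(0,\frac2nI_n)$, independently. Since $\|u\|^2$ has mean $2$ and variance $8/n$, all $u$'s have norm in $[1,2]$ except with probability $8mM/n$. On this exceptional event we run the algorithm on the same formulas, with the same cap on evaluations.

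\emph{Phases.} Divide the evaluations into phases of length $\lfloor nm/512\rfloor$, indexed by the pairs $(t,i)$ with $t\le M$ and $i\le m/4$ in lexicographic order. Suppose that the evaluations, and the output counted as one more query, fit in these phases. Before phase $(t,i)$, reveal the $v_{t'}$ with $t'<t$. Reveal also $v_{t',j}$, $u_{t',j}$ and all noise vectors $\xi_{t',j}$ for every pair $(t',j)$ preceding $(t,i)$, including those with $j>m/4$.

Call a query in this phase \emph{uninformed} if $b_{t,i}\le1/4$ and $\ip vx\le\|x\|/10$ for every unrevealed $v$ and its block $x$. At such a point, every unrevealed feature is at most $2$. Hence $r_{t'}=h_{t'}=0$ for $t'\ge t$, all later $\Theta$'s vanish, and $P_{t,i}=2+b_{t,i}$. By Lemma \ref{feature},
\begin{equation}\label{sim}
f(\theta,\xi)=f_0(\theta,\xi)-\Theta_0(\theta)\ip{u_{t,i}+\xi_{t,i}}{\pi(y)},
\end{equation}
where $f_0$ and $\Theta_0$ depend only on revealed quantities.

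Consider the simulated run that answers every query by \eqref{sim}. If all its queries are uninformed, it equals the actual run. Its queries are independent of the unrevealed $v$'s. There are at most $d^3$ queries and $d$ such vectors. By Hoeffding's inequality, a condition on the $v$'s fails with probability at most $d^4e^{-k/200}\le1/d$.

\emph{One phase.} Fix a phase and write $u=u_{t,i}$. Neither $u$ nor the noise vectors $\xi_{t,i}$ have been used in earlier phases. Orthogonalize each $\pi(y)$ against the directions already used with the same sample in this phase. An evaluation then reveals at most $\ip ue+\mathcal N(0,m/n)$, with fresh noise and a unit vector $e$ determined by the past.

The posterior of $u$ is therefore Gaussian, with mean $\hat u$ and covariance $\Sigma\preceq\frac2nI$. One evaluation lowers $\operatorname{tr}\Sigma$ by at most
\[
\frac{\|\Sigma e\|^2}{e^\top\Sigma e+m/n}\le\frac4{nm}.
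\]
So $\operatorname{tr}\Sigma\ge2-1/128$ throughout the phase.

The sum $\|\hat u\|^2+\operatorname{tr}\Sigma$ is the conditional expectation of $\|u\|^2$. It is a martingale with mean $2$ and variance at most $8/n$. By Doob's inequality, it stays below $2+1/128$ except with probability $C/n$, and then $\|\hat u\|\le1/8$. At each query, $\ip{u-\hat u}{\pi(y)}>1/8$ has conditional probability at most $e^{-n/256}$.

Summing over phases, the total exceptional probability is at most $CmM/n+1/d+d^3e^{-n/256}\le1/2$. Outside these events, the parameters are admissible and the output is uninformed. Since $v_M$ is never revealed, the output has $\zeta_M\le2$. By averaging and Lemma \ref{gradient}, some admissible instance has $\|\nabla H(\hat\theta)\|\ge c_1$ with probability at least $1/2$. This holds for every algorithm with at most $c\,dm^2M$ evaluations.

\emph{Scaling.} Give every device the loss $\alpha\rho f((\theta-\theta_0)/\rho,\xi)$, with $\alpha=2\epsilon/c_1$ and $\rho=C\alpha/L$. By Lemma \ref{regular}, its mean is $L$-smooth with gap at most $C\epsilon^2mM/L$, and its Lipschitz moment is at most $C\epsilon^2m$. Take for $M$ the largest power of two with $mM\le c'T$, and take $m=4\lfloor c''\kappa^2\rfloor$, where $c'$ and then $c''$ are small constants. The assumptions $\kappa\ge C$ and $\kappa^2\le T\le e^{c\kappa^2}$ ensure that $m$ is large, $M\ge1$ and $J+1\le m$. The instance is admissible, and $dm^2M\ge c\,d\kappa^2T$.\hfill$\square$

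\begin{remark}
The work \cite{MA} also assumes a continuous Hessian and a global minimizer. Both can be arranged. Include in the sample a small random shift of $\theta$ with a smooth compactly supported density, and add a small multiple of $\nu(\theta-\theta_0)$. The mean becomes smooth and coercive, and its gradient changes arbitrarily little. Each new evaluation is simulated by one old evaluation, so the theorem persists with adjusted constants.
\end{remark}

\medskip
\noindent\emph{Note on the proof of Theorem \ref{nonsmooth}.} The two paragraphs on screening in Appendix \ref{appB} do not establish the cost reduction they describe, and they should be disregarded. The proof consists of the analysis of one attempt and the rule in its last paragraph, which holds for every $d$ and does not use them.

\end{document}
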